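# The Price of Stability in Value-at-Risk Constrained Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Canary enforces a Value-at-Risk (VaR) constraint through Cantelli's inequality. Its gradient estimator stays stable as the violation threshold $\varepsilon$ shrinks, but its safety margin grows like $\varepsilon^{-1/2}$. We ask whether another constraint, free to use the entire cost distribution, can keep the stability with a smaller margin. For constraints that remain safe when linearized, the answer is no: stability on all cost laws with a finite fourth moment forces Cantelli's rate on an open dense set of laws. If the constraint is also concave in the law, the rate is forced even for geometric costs, whose VaR is logarithmic. More generally, with $r$ finite moments and relative variance $O(V)$, where $V=o(1/\varepsilon)$, the optimal margin has order $(\varepsilon^2V)^{-1/r}$. We also bound the leading constant, and we find the optimal rate when safe linearization is dropped.

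## 1 Introduction

In safety-critical *Reinforcement Learning (RL)*, one often requires that the cost return exceed a limit $\ell$ with probability at most $\varepsilon$. When $\varepsilon$ is small, few trajectories carry information about this event. Policy gradients for indicator and *Conditional Value-at-Risk (CVaR)* constraints then have relative variance of order $1/\varepsilon$ per trajectory.

Tangri and Calliess (2026) avoid this with *Canary*, which constrains the first two cost moments. They call a method *stable* if its relative variance stays bounded as $\varepsilon\to0$, and they show that Canary is stable for dense costs. They list its conservatism as a limitation. That conservatism can be severe. For a geometric cost return, a limit of order $\log(1/\varepsilon)$ is safe, while Canary requires one of order $\varepsilon^{-1/2}$.

This raises a question: *how much of the conservatism is forced by the stability itself?* Our contributions are:

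- We prove a square law: wherever a safe expected-cost constraint is active and stable, the true violation probability is $O(\varepsilon^2)$ (Section 4.2).
- We determine the frontier between relative variance and conservatism up to constants. Cantelli's bound lies on it (Section 5.1).
- We show that a linearizable constraint that is never noisier than Canary can asymptotically lower the required limit by less than 8% for exponential costs, and not at all for some other laws (Section 5.2).
- We split Cantelli's exponent $1/2$ into two halves, one due to stability and one due to safe linearization (Section 5.3).

## 2 Related Work

**Safe approximations.** CVaR is the tightest member of the convex generator-based family of Nemirovski and Shapiro (2006). Cantelli's bound is the tightest that uses two moments (Bertsimas and Popescu, 2005), and Cristi et al. (2026) show that even all moments need not determine a quantile. Blanchet et al. (2024) and Deo and Murthy (2025) compute the conservatism of particular approximations as $\varepsilon\to0$. These results fix the form of the constraint or the information it uses. Our lower bounds let it use the whole law and restrict its sampling noise.

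**Variance of tail estimators.** The closest work is Tangri and Calliess (2026), who compute the relative variance of three estimators; see Tamar et al. (2015) for CVaR. Choi et al. (2026) reduce sample requirements given a known tail index. Lam and Meesena (2026) analyze optimization given efficient variance-reduced gradients. We study on-policy sampling with distribution-free safety, where we know of no earlier lower bound on the conservatism of stable constraints.

**Impossibility results and techniques.** Cont et al. (2010) found a conflict between subadditivity and qualitative robustness of risk estimators. The conflict studied here is between variance and tightness as $\varepsilon\to0$. Hiding a small mass far in the tail goes back to Bahadur and Savage (1956). We also use the category argument behind the Banach–Steinhaus theorem, and the variational principle of Ekeland (1974).

## 3 Preliminaries

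### 3.1 Cost Laws

A policy induces a law $P$ for its cost return $C\ge0$, with mean $\mu$ and variance $\sigma^2$. Fix $r\ge2$ and let $w(c)=1+c^r$. Let $\mathcal P_r$ be the set of laws on $[0,\infty)$ with finite $r$-th moment. It is a complete metric space under
$$\|P-Q\|=\int w\,d|P-Q|.$$
The laws that are not point masses form an open dense subset $\mathcal P_r^\circ$. Laws with bounded support are dense as well.

Throughout, $\varepsilon\in(0,\tfrac12)$, $\beta=1/\varepsilon-1$, and
$$\mathrm{VaR}_\varepsilon(P)=\inf\{\eta:P(C>\eta)\le\varepsilon\}.$$

### 3.2 Safe Approximations

A *statistic* is a Borel function $x:[0,\infty)\to\mathbb R$ with $\sup|x|/w<\infty$.

A *safe approximation* is a family of maps $R_\varepsilon:\mathcal P_r\to[0,\infty)$ with $R_\varepsilon\ge\mathrm{VaR}_\varepsilon$. It admits a policy when $R_\varepsilon(P)\le\ell$, so $R_\varepsilon(P)$ is the cost limit it requires. For each $P\in\mathcal P_r^\circ$ it also specifies a *sampled statistic* $x_{\varepsilon,P}$, from which the policy gradient is estimated. We consider three classes.

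- $R$ is *linearizable* if, for all $P\in\mathcal P_r^\circ$ and $Q\in\mathcal P_r$,
$$\mathbb E_Q[x_{\varepsilon,P}]\le\mathbb E_P[x_{\varepsilon,P}]\ \Longrightarrow\ R_\varepsilon(Q)\le R_\varepsilon(P).\tag{1}$$
- $R$ is *concave* if it is linearizable and each $R_\varepsilon$ is concave under mixtures of laws.
- $R$ is *smooth* if, on $\mathcal P_r^\circ$, each $R_\varepsilon$ is continuous, $P\mapsto x_{\varepsilon,P}$ is continuous in the norm $\sup|x|/w$, and for all $Q\in\mathcal P_r$,
$$\tfrac{d}{dh}R_\varepsilon\big((1-h)P+hQ\big)\big|_{h=0^+}=\mathbb E_Q[x_{\varepsilon,P}]-\mathbb E_P[x_{\varepsilon,P}].$$

Property (1) lets an algorithm freeze the statistic, solve an ordinary expected-cost problem, and remain feasible. It involves no continuity assumption.

CVaR is concave, with statistic $(c-\mathrm{VaR}_\varepsilon(P))^+$. This follows from the formula of Rockafellar and Uryasev (2002),
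$$\mathrm{CVaR}_\varepsilon(P)=\min_\eta\big\{\eta+\varepsilon^{-1}\mathbb E_P(C-\eta)^+\big\},\tag{2}$$
in which $\mathrm{VaR}_\varepsilon(P)$ is a minimizer.

### 3.3 The Cantelli Constraint

Canary imposes $\beta\sigma^2\le(\ell-\mu)^2$ and $\mu\le\ell$. Together these say $R^{\rm Can}_\varepsilon(P)\le\ell$, where
$$R^{\rm Can}_\varepsilon(P)=\mu+\sqrt\beta\,\sigma=\min_\eta\Big\{\eta+\sqrt{\varepsilon^{-1}\mathbb E_P(C-\eta)^2}\Big\}.$$
The minimizer is $\eta_\varepsilon(P)=\mu-\sigma/\sqrt\beta$. Hence $R^{\rm Can}$ is concave, with statistic $(c-\eta_\varepsilon(P))^2$. When the constraint is active, this agrees up to a positive factor and an additive constant with the statistic $2(\ell-\mu/\varepsilon)c+\beta c^2$ of Tangri and Calliess.

## 4 Method

We first express relative variance in terms of the cost law alone. We then give the two estimates behind the lower bounds. Proofs are in Appendix A.

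### 4.1 The Noise Index

Let $s$ be the trajectory score, with $\mathbb E s=0$ and $\mathbb E|s|^2<\infty$. The gradient $g=\mathbb E[s\,x(C)]$ is estimated from $N$ independent trajectories by
$$\hat g=\frac1N\sum_{i=1}^N s_i\,(x(C_i)-b),$$
where $b$ is a constant baseline. Its relative variance is $\kappa^2=\mathrm{Var}[\hat g]/|g|^2$. Define the *noise index*
$$\Lambda_P(x)=\frac{\mathrm{Var}_P(x)}{D_P(x)^2}\ge1,\qquad D_P(x)=\min_m\mathbb E_P|x-m|,$$
with $\Lambda_P(x)=\infty$ when $D_P(x)=0$.

**Proposition 4.1 (Best-case relative variance).** *Suppose $C\sim P$ and $\mathbb E[|s|^2\mid C]\ge s_-^2>0$.*

1. *If $|\mathbb E[s\mid C]|\le s_+$, then $N\kappa^2+1\ge(s_-/s_+)^2\Lambda_P(x)$.*
2. *Even without that bound, if $N\kappa^2$ is bounded over a family of statistics and baselines, then so is $\Lambda_P$.*
3. *If $\Lambda_P(x)<\infty$, some two-armed bandit has a softmax policy with cost law $P$ for which $N\kappa^2+1=\Lambda_P(x)$ at the best baseline.*

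Write $\Lambda_\varepsilon(P)=\Lambda_P(x_{\varepsilon,P})$, with value $\infty$ at point masses. Given a function $V(\varepsilon)\ge1$, we say that $R$ has *noise $O(V)$* if
$$\limsup_{\varepsilon\to0}\Lambda_\varepsilon(P)/V(\varepsilon)<\infty\quad\text{for each }P\in\mathcal P_r^\circ.$$
We call $R$ *stable* if it has noise $O(1)$. This is a weak requirement. It concerns only the gradient, takes the best case over policies as in Proposition 4.1, and asks for no uniformity in $P$.

The Cantelli constraint is stable on $\mathcal P_4$ (Appendix A.1). Its statistic has infinite variance when the fourth moment is infinite. So $r=4$ is the class on which competitors should be compared with it.

### 4.2 The Square Law

**Proposition 4.2 (Square law).** *Suppose every $Q\in\mathcal P_r$ with $\mathbb E_Qx\le\mathbb E_Px$ satisfies $Q(C>\ell)\le\varepsilon$. Then $p=P(C>\ell)$ satisfies*
$$\Lambda_P(x)\ge\beta^2\,\frac{p}{1-p}.$$
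*Conversely, if $P$ has no atoms and $p\le\varepsilon\le1/6$, some statistic with this safety property has $\Lambda_P(x)\le p/\varepsilon^2+2$.*

In particular, every linearizable $R$ satisfies
$$P\big(C>R_\varepsilon(P)\big)\le\Lambda_\varepsilon(P)/\beta^2.\tag{3}$$

At a single light-tailed law this is a mild restriction. For a unit exponential cost, the converse gives bounded noise at $\ell=2\log(1/\varepsilon)$. The large price appears only when one constraint must be stable at many laws.

### 4.3 Growing the Tail

If the noise index is at most $v$, a tail mass $q$ can be increased by a constant factor while $R_\varepsilon$ does not increase. It suffices to compensate by moving $O(\sqrt{vq})$ mass elsewhere. When this step is repeated, the compensations form a geometric series. A tiny total change therefore pushes the tail mass past the ceiling in (3).

Call $\mathcal X\subseteq\mathcal P_r$ a *face* if it is convex and contains every law that has a bounded density with respect to one of its members. Write $\|\nu\|_{S^c}=\int_{S^c}w\,d|\nu|$.

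**Lemma 4.3 (Tail growth).** *Let $R$ be linearizable and fix $\varepsilon$. Let $\mathcal X$ be a face, and let $P\in\mathcal X$ have $\Lambda_\varepsilon(P)\le v$. Let $S\subseteq(R_\varepsilon(P),\infty)$ be a Borel set to which some member of $\mathcal X$ gives positive mass. Suppose*
$$\bar q>v/\beta^2,\qquad 72\,v\|P\|/\beta\le\rho\le1.$$
*Then the laws with $\Lambda_\varepsilon\le v$ are not dense in*
$$U=\{Q\in\mathcal X:\ \|Q-P\|_{S^c}<\rho,\ Q(S)<\bar q\}.$$

## 5 Results

Proofs for this section are in Appendix B.

### 5.1 The Variance–Conservatism Frontier

Say that $P$ has a *gapless tail* if, for some $L>1$, $P(t<C\le Lt)>0$ for all large $t$. The tail may decay arbitrarily fast. Geometric, Poisson, exponential and half-normal laws all qualify.

**Theorem 5.1 (Price of stability).** *Let $V\ge1$ satisfy $\varepsilon V(\varepsilon)\to0$.*

1. *If $R$ is linearizable with noise $O(V)$, then for all $P$ in an open dense subset of $\mathcal P_r$,*
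$$\boxed{\ \liminf_{\varepsilon\to0}\ \big(\varepsilon^2V(\varepsilon)\big)^{1/r}R_\varepsilon(P)>0.\ }\tag{4}$$
2. *If $R$ is also concave, then (4) holds for every $P\in\mathcal P_r$ with a gapless tail.*
3. *The rate is attained. With $Y=C^{r/2}$, the safe approximation*
$$R_\varepsilon(P)=\Big(\mathrm{CVaR}_\varepsilon(Y)+\frac{\mathbb E_PY}{\varepsilon\sqrt{V(\varepsilon)}}\Big)^{2/r}$$
*is concave and has noise $O(V)$. It satisfies $R_\varepsilon(P)^r\le4\,\mathbb E_P[C^r]/(\varepsilon^2V(\varepsilon))$ whenever $\varepsilon V(\varepsilon)\le1$.*
4. *Part 1 fails for $V=1/\varepsilon$. With a suitable statistic, $\mathrm{VaR}_\varepsilon$ itself is linearizable with noise $O(1/\varepsilon)$.*

Taking $r=4$ and $V=1$ answers our question. **Every concave safe approximation that is stable wherever Cantelli is stable requires a limit of order at least $\varepsilon^{-1/2}$ at every law with a gapless tail.** An example is the one-state problem with unit undiscounted costs and a constant termination probability, where VaR is logarithmic.

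The frontier also has a jump. Noise $O(1/\varepsilon)$ is compatible with no conservatism at all. Any noise budget $V=o(1/\varepsilon)$ forces growth faster than $\varepsilon^{-1/r}$ on an open dense set.

### 5.2 The Leading Constant

Theorem 5.1 assumes a noise bound at heavy-tailed laws too. If the noise is instead compared directly with Canary's, finitely supported costs suffice, and the constant becomes explicit.

**Theorem 5.2 (Near-optimality of Cantelli).** *Let $r=4$, and let $\mathcal X$ be a face containing all point masses, such as the finitely supported laws or all of $\mathcal P_4$. Let $R$ be linearizable, with $\Lambda_\varepsilon\le K\Lambda^{\rm Can}_\varepsilon$ on $\mathcal X$ for all $\varepsilon$. Then for every $P\in\mathcal X$ with $\sigma>0$,*
$$\liminf_{\varepsilon\to0}\frac{R_\varepsilon(P)}{R^{\rm Can}_\varepsilon(P)}\ \ge\ K^{-1/4}\,\frac{\sqrt{D_P\big((C-\mu)^2\big)}}{\sigma}.$$

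The last fraction is $\sqrt3/2$ for uniform laws and about $0.926$ for exponential laws. It equals $1$ whenever $P(C=\mu)\ge1/2$. At those laws Cantelli is asymptotically optimal for $K=1$, and halving the required limit needs $K\ge16$.

### 5.3 Two Sources of Conservatism

Finally, we remove property (1).

**Theorem 5.3 (Smooth approximations).**

1. *If $R$ is smooth with noise $O(V)$ and $\varepsilon V(\varepsilon)\to0$, then $\liminf_{\varepsilon\to0}\varepsilon^{1/r}R_\varepsilon(P)>0$ on an open dense subset of $\mathcal P_r$.*
2. *Some smooth, stable safe approximation has $R_\varepsilon(P)=O(\varepsilon^{-1/r})$ for every $P\in\mathcal P_r$.*

For $r=4$, stability alone thus costs $\varepsilon^{-1/4}$, and safe linearization costs a second factor of $\varepsilon^{-1/4}$. Table 1 collects the rates.

| Class | Noise | Optimal order of $R_\varepsilon$ |
|---|---|---|
| Linearizable | $O(1)$ | $\varepsilon^{-1/2}$, attained by Cantelli |
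| Linearizable | $O(\varepsilon^{-a})$, $0<a<1$ | $\varepsilon^{-(2-a)/4}$ |
| Linearizable | $O(1/\varepsilon)$ | $\mathrm{VaR}_\varepsilon$ itself |
| Smooth | $O(\varepsilon^{-a})$, $0\le a<1$ | $\varepsilon^{-1/4}$ |

*Table 1: The frontier on $\mathcal P_4$. Upper bounds hold at every law, and lower bounds hold on an open dense set.*

**Corollary 5.4.** *No linearizable or smooth safe approximation with $R_\varepsilon(P)\le\operatorname{ess\,sup}_PC$ for all $\varepsilon$ and $P$ is stable on $\mathcal P_r$.*

Indeed, every open dense set contains a law with bounded support, and $R_\varepsilon$ would have to diverge there. Every coherent risk measure is bounded by the essential supremum. Within these classes, the instability of CVaR therefore cannot be cured by choosing another coherent risk measure.

## 6 Conclusion

The stability of Canary and its conservatism cannot be separated. Among constraints that can be safely linearized, Cantelli's rate is optimal on the class of laws where it is stable, even against constraints that see the entire distribution. Intermediate noise budgets give intermediate rates, attained by adding a moment term to CVaR.

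**Limitations.** The theorems are asymptotic in $\varepsilon$, and the constant in (4) depends on $P$ and $R$. We analyze on-policy score-function estimators with exact coefficients. Importance sampling and known tail shapes lie outside this model. We do not know whether Theorem 5.1(2) holds without concavity, or whether the constant in Theorem 5.2 is attained at every law.

## A Method Proofs

### A.1 Properties of the Noise Index

The minimum defining $D_P(x)$ is attained at a median $m$ of $x$. Let $u=\operatorname{sign}(x-m)$ off the set $\{x=m\}$. Since $|P(x>m)-P(x<m)|\le P(x=m)$, we can give $u$ a constant value on $\{x=m\}$ so that
$$|u|\le1,\qquad\mathbb E_Pu=0,\qquad\mathbb E_P[ux]=D_P(x).\tag{5}$$

A median satisfies $|m|\le2\mathbb E_P|x|$. Using it as a trial value under $Q$ gives
$$D_Q(x')\le D_P(x)+\mathbb E_Q|x'-x|+\int\big(|x|+2\mathbb E_P|x|\big)\,d|Q-P|.\tag{6}$$
The same bound holds with $(P,x)$ and $(Q,x')$ exchanged. Hence $D$ is jointly continuous in the law and the statistic.

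*Stability of Cantelli.* Let $P\in\mathcal P_4^\circ$. Since $\eta_\varepsilon\to\mu$, the variance of $(C-\eta_\varepsilon)^2$ stays bounded, and $D_P((C-\eta_\varepsilon)^2)\to D_P((C-\mu)^2)$. This limit is positive unless $P$ is uniform on two points. In that case $\eta_\varepsilon\ne\mu$, so the statistic takes two distinct, equally likely values and its noise index is $1$.

### A.2 Proof of Proposition 4.1

We may assume $\kappa^2<\infty$. Write $\varsigma^2=\mathrm{Var}_P(x)$ and $D=D_P(x)$, and let $m$ be a median of $x$. Then
$$N\kappa^2+1=\frac{\mathbb E[|s|^2(x-b)^2]}{|g|^2}\ge\frac{s_-^2\varsigma^2}{|g|^2},\qquad g=\mathbb E[s(x-m)].$$

*Part 1.* Conditioning on $C$ gives $|g|\le s_+D$.

*Part 2.* Suppose $N\kappa^2+1\le M$. Choose $T$, independently of $x$, so that $\mathbb E[|s|^2;|s|>T]\le s_-^2/(16M)$. We have $\|x-m\|_{L^2(P)}\le\varsigma+D\le2\varsigma$. Splitting at $|s|=T$ and applying Cauchy–Schwarz,
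$$\frac{s_-\varsigma}{\sqrt M}\le|g|\le TD+\frac{s_-\varsigma}{2\sqrt M}.$$
Hence $\Lambda_P(x)\le4MT^2/s_-^2$.

*Part 3.* Give the arms $\pm1$ the cost laws $(1\pm u)P$, with $u$ from (5). Take $\pi_\theta(\pm1)\propto e^{\pm\theta}$ at $\theta=0$. The cost law is $P$, the score is $\pm1$, and $g=\mathbb E_P[ux]=D$. The best baseline is $b=\mathbb E_Px$, for which the numerator above is $\varsigma^2$. ∎

### A.3 Proof of Proposition 4.2

We may assume $D_P(x)>0$, $p>0$ and $\mathbb E_Px=0$. Put $a=-\inf x$, which is positive.

Take $t>\ell$, any $c\ge0$, and $\varepsilon'\in(\varepsilon,1)$. The law $\varepsilon'\delta_t+(1-\varepsilon')\delta_c$ is unsafe, so $\varepsilon'x(t)+(1-\varepsilon')x(c)>0$. Letting $\varepsilon'\downarrow\varepsilon$ gives $x(t)\ge-\beta x(c)$. Thus $a<\infty$, and $x\ge\beta a$ on $(\ell,\infty)$.

Since $x+a\ge0$, we have $D_P(x)\le\mathbb E_P[x+a]=a$. By Cauchy–Schwarz,
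$$\beta ap\le\mathrm{Cov}_P\big(x,\mathbf 1\{C>\ell\}\big)\le\sqrt{\mathrm{Var}_P(x)\,p(1-p)}.$$
This proves the lower bound.

For the converse, take a set $E$ with $P(E)>0$ and define
$$x(c)=\frac{\mathbf 1\{c>\ell\}}{\varepsilon}+\frac{1-p/\varepsilon}{P(E)}\,\mathbf 1_E(c).\tag{7}$$
Then $\mathbb E_Px=1$, and $\mathbb E_Qx\le1$ implies $Q(C>\ell)\le\varepsilon$.

Choose $E\subseteq[0,\ell]$ with $P(E)=\frac12-p\ge\frac13$. Zero is then a median of $x$, so $D_P(x)=1$. Also $\mathbb E_Px^2\le p/\varepsilon^2+3$, which gives the claim. ∎

### A.4 Proof of Lemma 4.3

Suppose the laws with $\Lambda_\varepsilon\le v$ are dense in $U$, which is open in $\mathcal X$.

Call $Q$ *good* if $\Lambda_\varepsilon(Q)\le v$ and $R_\varepsilon(Q)\le R_\varepsilon(P)$. By (3), every good law satisfies
$$Q(S)\le q_*:=v/\beta^2.\tag{8}$$
In particular, $P\in U$. Fix $h\in(0,1]$ with $(1+2h)q_*<\bar q$.

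We construct good laws $Q_k\in U$ with masses $q_k=Q_k(S)>0$, such that $\|Q_0-P\|_{S^c}<\rho/2$ and
$$q_{k+1}>(1+h/2)\,q_k,\qquad\|Q_{k+1}-Q_k\|_{S^c}<6h\sqrt{vq_k}\,\|P\|.\tag{9}$$
The geometric growth of $q_k$ then contradicts (8).

*Initial law.* Let $x=x_{\varepsilon,P}$, take $u$ from (5), and choose $\nu\in\mathcal X$ with $\nu(S)>0$. Consider
$$P'=(1-h_2)(1-h_1u)P+h_2\nu.$$
Choose $h_1>0$ small, and then $h_2>0$ much smaller. We obtain $P'\in U$ with
$$P'(S)>0,\qquad \|P'-P\|_{S^c}<\rho/2,\qquad \mathbb E_{P'}x<\mathbb E_Px.$$
These conditions are open, so some $Q_0\in U$ with $\Lambda_\varepsilon(Q_0)\le v$ also satisfies them. By (1), $Q_0$ is good.

*Inductive step.* Write $Q=Q_k$, $q=q_k$, $x=x_{\varepsilon,Q}$ and $D=D_Q(x)>0$. Take $u$ from (5) for the pair $(Q,x)$. Put $\alpha=2\sqrt{vq}$ and
$$Q'=\big[1+h(\mathbf 1_S-q-\alpha u)\big]Q.$$
By (8) and $\|P\|\ge1$, we have $q+\alpha\le3\sqrt{vq}\le3v/\beta<\frac12$. The bracket is therefore a bounded probability density, and $Q'\in\mathcal X$.

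Since $\mathrm{Cov}_Q(\mathbf 1_S,x)\le\sqrt{q\,\mathrm{Var}_Q(x)}\le\sqrt{vq}\,D$,
$$\mathbb E_{Q'}x-\mathbb E_Qx\le h(\sqrt{vq}-\alpha)D<0.\tag{10}$$
Moreover, using $\|Q\|_{S^c}<\|P\|+1\le2\|P\|$,
$$(1+h/2)q<Q'(S)<(1+2h)q,\qquad\|Q'-Q\|_{S^c}\le h(q+\alpha)\|Q\|_{S^c}<6h\sqrt{vq}\,\|P\|.$$

It remains to check that $Q'\in U$. For $h\in(0,1]$ we have $1-(1+h/2)^{-1/2}\ge h/6$. So (8) and (9) give $\sum_{j\le k}h\sqrt{q_j}\le6\sqrt{q_*}$. Therefore
$$\|Q'-P\|_{S^c}<\rho/2+36\sqrt{vq_*}\,\|P\|=\rho/2+36\,v\|P\|/\beta\le\rho.$$
Also $Q'(S)<\bar q$, so $Q'\in U$.

By density, choose $Q_{k+1}\in U$ with $\Lambda_\varepsilon(Q_{k+1})\le v$, close enough to $Q'$ that (9) holds and the difference in (10) stays negative. By (1), $R_\varepsilon(Q_{k+1})\le R_\varepsilon(Q_k)$, so $Q_{k+1}$ is good. ∎

## B Proofs of the Results

### B.1 Proof of Theorem 5.1

*Parts 1 and 2.* For part 1, let $\mathcal X=\mathcal P_r$ and $L=2$. For part 2, let $P_0$ have a gapless tail with constant $L$, and let $\mathcal X=\{Q\in\mathcal P_r:Q\ll P_0\}$.

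In both cases $\mathcal X$ is a complete face, and $\mathcal X^\circ=\mathcal X\cap\mathcal P_r^\circ$ is open and dense in it. For each large $t$, some member of $\mathcal X$ gives positive mass to $(t/L,t]$.

The increasing sets
$$A_n=\{Q\in\mathcal X:\Lambda_\varepsilon(Q)\le nV(\varepsilon)\text{ for all }\varepsilon<1/n\},\qquad n\ge2,$$
cover $\mathcal X^\circ$. By Baire's theorem, $G=\mathcal X^\circ\cap\bigcup_n\operatorname{int}\overline{A_n}$ is open and dense in $\mathcal X$.

Fix $P\in G$. Choose $n$ and $\rho\in(0,1]$ so that $P\in A_n$ and $A_n$ is dense in the ball of radius $2\rho$ about $P$. For small $\varepsilon$, define $v,\bar q,t,S$ by
$$v=nV(\varepsilon),\qquad\bar q=2v/\beta^2,\qquad w(t)=\rho/(2\bar q),\qquad S=(t/L,t].$$
Then $t^r\sim\rho/(4n\varepsilon^2V)\to\infty$. Since $\varepsilon V\to0$, we also have $72v\|P\|/\beta\le\rho$ for small $\varepsilon$.

Suppose $R_\varepsilon(P)\le t/L$. Then Lemma 4.3 applies, and $P(S)<\bar q$ by (3). Each $Q$ in the lemma's open set $U$ satisfies
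$$\|Q-P\|\le\|Q-P\|_{S^c}+w(t)\big(Q(S)+P(S)\big)<2\rho.$$
So $A_n$ is dense in $U$, contradicting the lemma. Hence $R_\varepsilon(P)>t/L$ for all small $\varepsilon$. This proves (4) on $G$, and with it part 1.

For part 2, laws with bounded density with respect to $P_0$ are dense in $\mathcal X$, by truncating and renormalizing densities. So some $Q\in G$ satisfies $Q\le MP_0$ with $M>1$. We can then write
$$P_0=M^{-1}Q+(1-M^{-1})Q',\qquad Q'\in\mathcal P_r.$$
Concavity and $R_\varepsilon\ge0$ give $R_\varepsilon(P_0)\ge R_\varepsilon(Q)/M$. Thus (4) holds at $P_0$.

*Part 3.* Safety follows from $\mathrm{CVaR}_\varepsilon(Y)\ge\mathrm{VaR}_\varepsilon(C)^{r/2}$. Put $\lambda=1/(\varepsilon\sqrt V)$ and $y=c^{r/2}$, and take
$$x=\lambda y+\varepsilon^{-1}\big(y-\mathrm{VaR}_\varepsilon(Y)\big)^+.$$
By (2), $R_\varepsilon^{r/2}$ is concave and satisfies (1) with this statistic. The increasing concave map $z\mapsto z^{2/r}$ preserves both properties.

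As a function of $y$, the statistic has slopes between $\lambda$ and $\lambda+1/\varepsilon$. Hence $D_P(x)\ge\lambda D_P(Y)$ and $\mathrm{Var}_P(x)\le(\lambda+1/\varepsilon)^2\mathrm{Var}_P(Y)$. It follows that
$$\Lambda_\varepsilon(P)\le(1+\sqrt V)^2\Lambda_P(Y)\le4V\Lambda_P(Y),$$
and $\Lambda_P(Y)$ is finite on $\mathcal P_r^\circ$.

CVaR is the average of the top $\varepsilon$ fraction of quantiles, so Cauchy–Schwarz gives $\mathrm{CVaR}_\varepsilon(Y)\le\varepsilon^{-1/2}\|Y\|_{L^2}$. If $\varepsilon V\le1$, then $\varepsilon^{-1/2}\le\lambda$. Thus $R_\varepsilon^{r/2}\le2\lambda\|Y\|_{L^2}$, and squaring gives the stated bound.

*Part 4.* Given $P\in\mathcal P_r^\circ$, fix $E=[0,c_0]$ with $0<P(E)<1$. Use the statistic (7) with $\ell=\mathrm{VaR}_\varepsilon(P)$. It satisfies (1).

Let $z=(1-P(E))/2$. For $\varepsilon<z$ we have $c_0<\ell$, $P(x=0)\ge z$, and $\mathbb E_Px^2\le1/\varepsilon+1/P(E)$. Since $\mathbb E_Px=1$,
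$$D_P(x)\ge\min_m\max\{z|m|,\,|1-m|\}\ge z/2.$$
Thus $\Lambda_\varepsilon(P)=O(1/\varepsilon)$. But VaR stays bounded at each law with bounded support, so (4) fails on a dense set. ∎

### B.2 Proof of Theorem 5.2

Put $d=D_P((C-\mu)^2)$ and $m_4=\mathbb E_P(C-\mu)^4$. We may assume $d>0$. Fix $a>0$ with $Ka^4<d^2$. Then we can choose $M$ large, and then $v$, so that
$$K(m_4+Ma^4)/d^2<v<M.$$

Suppose $R_\varepsilon(P)<t:=a/\sqrt\varepsilon$ along a sequence $\varepsilon\to0$. We apply Lemma 4.3 with
$$S=\{t\},\qquad\bar q=M\varepsilon^2,\qquad\rho=\sqrt\varepsilon.$$
Its hypotheses hold for small $\varepsilon$, because $\varepsilon\beta\to1$ and $\limsup\Lambda_\varepsilon(P)\le Km_4/d^2<v$.

Every $Q\in U$ can be written as
$$Q=P+\nu+q\delta_t,\qquad 0\le q<M\varepsilon^2,\qquad\|\nu\|\le\rho+w(t)P(\{t\}).$$
The bound on $\|\nu\|$ tends to zero because $P\in\mathcal P_4$. Also $qt^2\to0$ and $qt^4\le Ma^4$.

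Uniformly over $U$, we therefore have $\int(1+c^2)\,d|Q-P|\to0$, and so $\eta_\varepsilon(Q)\to\mu$. Using (6) for the second statement,
$$\mathbb E_Q\big(C-\eta_\varepsilon(Q)\big)^4\le m_4+Ma^4+o(1),\qquad D_Q\big((C-\eta_\varepsilon(Q))^2\big)=d+o(1).$$
Hence $\Lambda_\varepsilon\le K\Lambda^{\rm Can}_\varepsilon\le v$ on all of $U$ for small $\varepsilon$. This contradicts the lemma.

Letting $a\uparrow K^{-1/4}\sqrt d$ gives $\liminf\sqrt\varepsilon\,R_\varepsilon(P)\ge K^{-1/4}\sqrt d$. Finally, $\sqrt\varepsilon\,R^{\rm Can}_\varepsilon(P)\to\sigma$. ∎

*The quoted constants.* For an atomless law, let $m$ be a median of $|C-\mu|$. Then
$$d=\sigma^2-2\,\mathbb E\big[(C-\mu)^2;\,|C-\mu|\le m\big].$$
This equals $\frac34\sigma^2$ for a uniform law. For the unit exponential law, $\sinh m=e/4$ and
$$d=1-\tfrac4e\big[(m^2+2)\sinh m-2m\cosh m\big]\approx0.858.$$
If $P(C=\mu)\ge\frac12$, then zero is a median of $(C-\mu)^2$, so $d=\sigma^2$.

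### B.3 Proof of Theorem 5.3

*Part 1.* Write $x_Q=x_{\varepsilon,Q}$. By (6), the map $Q\mapsto D_Q(x_Q)$ is continuous on $\mathcal P_r^\circ$. The variance is lower semicontinuous, because it is a supremum of continuous functions:
$$\mathrm{Var}_Q(x_Q)=\sup_T\tfrac12\iint\min\{(x_Q(c)-x_Q(c'))^2,T\}\,dQ(c)\,dQ(c').$$
So the sets
$$F_n=\{Q\in\mathcal P_r^\circ:\mathrm{Var}_Q(x_Q)\le nV(\varepsilon)D_Q(x_Q)^2\text{ for all }\varepsilon<1/n\}$$
are closed in $\mathcal P_r^\circ$. They cover $\mathcal P_r^\circ$, so by Baire's theorem the union of their interiors is open and dense.

Fix $P$ in this union. Let $\mathcal B$ be a closed ball of $\mathcal P_r$ about $P$, of radius $\rho\le1$, contained in some $F_n$. Put $v=nV(\varepsilon)$, and take $\varepsilon<1/n$ small enough that $\varepsilon v\le1/16$. Let $t=R_\varepsilon(P)+1$, and define on $\mathcal B$ the continuous function
$$\Phi(Q)=\big(R_\varepsilon(Q)-R_\varepsilon(P)\big)^+-\sqrt{Q(\{t\})}.$$

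If $R_\varepsilon(Q)\ge t$, then $\Phi(Q)>0$, since $Q$ is not a point mass. Otherwise, safety gives $Q(\{t\})\le\varepsilon$. Hence $\inf\Phi\ge-\sqrt\varepsilon$, while $\Phi(P)\le0$.

We use Ekeland's principle in the following form. Let $\Phi$ be continuous and bounded below on a complete metric space, with $\Phi(P)\le\inf\Phi+\xi$, and let $\zeta>0$. Then some $Q$ within distance $\zeta$ of $P$ has $\Phi(Q)\le\Phi(P)$ and minimizes $\Phi(\cdot)+(\xi/\zeta)\operatorname{dist}(\cdot,Q)$.

With $\xi=\sqrt\varepsilon$ and $\zeta=\rho/2$, we obtain $Q$ in the interior of $\mathcal B$ with $\Phi(Q)\le0$ and
$$\Phi(Q')\ge\Phi(Q)-\frac{2\sqrt\varepsilon}{\rho}\|Q'-Q\|\qquad\text{for all }Q'\in\mathcal B.\tag{11}$$

Let $q=Q(\{t\})$. Since $\Phi(Q)\le0$, we have $q\le\varepsilon$. Also $q>0$, since otherwise $\Phi((1-h)Q+h\delta_t)\le\Phi(Q)+O(h)-\sqrt h$, contrary to (11).

Take $u$ from (5) for the pair $(Q,x_Q)$, and put
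$$\Delta=\big(\mathbf 1_{\{t\}}-q-\sqrt{vq}\,u\big)Q.$$
As $q+\sqrt{vq}\le2\sqrt{vq}\le\frac12$, the measure $Q+\Delta$ is a law. Arguing as in Appendix A.4,
$$\int x_Q\,d\Delta\le0,\qquad\Delta(\{t\})\ge q/2,\qquad\|\Delta\|\le q\,w(t)+4\sqrt{vq}\,\|P\|.$$
The upper right derivative of $\Phi(Q+h\Delta)$ at $h=0$ is therefore at most $-\sqrt q/4$. By (11), $\sqrt q/4\le2\sqrt\varepsilon\,\|\Delta\|/\rho$. Using $q\le\varepsilon$, this gives
$$\rho\le8\varepsilon\,w(t)+32\sqrt{\varepsilon v}\,\|P\|.$$
The last term tends to zero. So $w(R_\varepsilon(P)+1)\ge\rho/(16\varepsilon)$ for all small $\varepsilon$, which proves part 1.

*Part 2.* Put $\lambda=\varepsilon^{-1/r}$ and $z=\lambda^{r-1}\mathbb E_P(C-\lambda)^+$. Define
$$R_\varepsilon(P)=\lambda\Big[2+\mu+\big((z-\tfrac12)^+\big)^2\Big].$$
This is a continuously differentiable function of two continuous linear functionals of $P$, so it is smooth.

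Since $1+((z-\frac12)^+)^2\ge z$, we have
$$R_\varepsilon(P)\ge\lambda(1+z)=\lambda+\varepsilon^{-1}\mathbb E_P(C-\lambda)^+\ge\mathrm{CVaR}_\varepsilon(P)$$
by (2). Thus $R$ is safe.

For fixed $P$, we have $z\le\mathbb E_P[C^r;C>\lambda]\to0$. So for all small $\varepsilon$, $R_\varepsilon(P)=\varepsilon^{-1/r}(2+\mu)$ and the sampled statistic is $\lambda c$. Its noise index is $\Lambda_P(C)$, which is finite on $\mathcal P_r^\circ$ and does not depend on $\varepsilon$. ∎
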